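# Clocks and the δ-Delay Hierarchy of Consistent Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner is consistent with δ-delay if each of its hypotheses agrees with the input, except possibly on the δ most recent values. The hierarchy theorem of Akama and Zeugmann says that every increase of δ adds learning power, and it determines how the resulting hierarchy relates to reliable learning.

We give a short, self-contained proof of the whole theorem. The separating class is generated by programs that can read their own clock. The upper bound is then identification by enumeration, and the lower bound is a one-line program forcing a mind change in every round. One argument covers all three models of consistency and their coherent variants. No recursion theorem, operator characterization or union theorem is needed.

*Key words:* Inductive inference, consistency, delay, reliability, recursion theory

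## 1 Introduction

Inductive inference, in the model of Gold [7], studies how a program for a recursive function can be found from ever longer initial segments of that function. It is tempting to insist that every hypothesis be *consistent*, i.e., that it reproduce the segment on which it is based. This demand is known to cost learning power (cf., e.g., Barzdin [2], Blum and Blum [4], and the survey by Zeugmann and Zilles [14]). Akama and Zeugmann [1] measured the cost by exempting the δ latest values from the demand.

To see why such a delay may help, imagine a student who tests theories about a course by calculating what they predict for each lecture. Some calculations never end, so she must know when to give up. Suppose that each lecture reveals a time limit for the calculation belonging to the lecture held $d$ days before. If she may lag behind by $d$ days, then she always knows the limits she needs. If she may lag behind by only $d-1$ days, then she must commit herself one day too early.

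More formally, Akama and Zeugmann [1] added a delay to the learning types $\mathcal{CONS}$ of Barzdin [2], $\mathcal R\text{-}\mathcal{CONS}$ of Jantke and Beick [9], and $\mathcal T\text{-}\mathcal{CONS}$ of Wiehagen and Liepe [13]. They obtained three strict hierarchies and located the last one relative to reliable learning [1, Theorem 14, Corollaries 15 and 16]. We take this hierarchy theorem as the main result of their paper and prove all of it (cf. Theorem 7 and Corollary 8). Case and Kötzing [6] later extended the theory to dynamically computed delays. We treat constant delays only, and the proof with which we compare ours is that of [1].

That proof uses the functions $f$ for which $f(0)$ is a program computing each $f(x)$ within $f(x+\delta+1)$ steps. To diagonalize inside this class, one needs a program that knows its own index and complexity. It is supplied by Kleene's recursion theorem. To reach the other two models, the class is enlarged by means of a union theorem, which rests on a characterization by recursive operators. The assertions about reliability draw on theorems of Minicozzi [10], Barzdin and Freivalds [3], Grabowski [8], and Stephan and Zeugmann [12].

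We keep two ideas from [1]: a later value serves as a deadline for an earlier one, and the diagonalization proceeds in blocks of length $\delta+1$. Forcing mind changes is also a classical device (cf. [2,7]). What we change is the separating class. Its members are printed by programs that may start from any finite list and may read a clock. Such a program meets its deadlines just by printing numbers no smaller than the current time, so it never needs its own index. Since the initial list is arbitrary, any consistent learner for the class must be defined and consistent on all inputs. Thus the three models need no separate treatment. We also give direct proofs of the assertions about reliability.

Section 2 fixes the learning types, and Section 3 provides two elementary lemmas. The theorem is proved in Section 4 and carried over to coherent learning in Section 5. Section 6 compares the proofs.

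## 2 Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$, and let $\mathfrak T$ be the set of all total functions from $\mathbb N$ to $\mathbb N$. We write $\mathcal P,\mathcal P^2$ for the partial recursive functions of one and two arguments, $\mathcal R,\mathcal R^2$ for the total ones among them, and $\mathcal R_{\{0,1\}}$ for the $\{0,1\}$-valued members of $\mathcal R$. The symbol $\subset$ means proper inclusion, and $\wp$ denotes the power set.

Finite sequences $\alpha=(\alpha(0),\dots,\alpha(|\alpha|-1))\in\mathbb N^*$ are identified with their codes, and total functions with infinite sequences. Juxtaposition is concatenation, $\sqsubseteq$ is the prefix relation, and $f^n=(f(0),\dots,f(n))$.

Fix a Gödel numbering $\varphi$ with a complexity measure $\Phi$ (cf. Blum [5]). Thus $\Phi_i(x)$ is defined iff $\varphi_i(x)$ is, and "$\Phi_i(x)\le s$" is decidable. By padding, every recursive function has infinitely many programs, and every numbering $\psi\in\mathcal P^2$ has a strictly increasing *translation* $c\in\mathcal R$ with $\varphi_{c(i)}=\psi_i$ for all $i$ (cf. Rogers [11]). A class belongs to $\mathcal{NUM}$ if it is contained in $\{\theta_i\mid i\in\mathbb N\}$ for some $\theta\in\mathcal R^2$.

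**Definition 1 (Gold [7])** *A strategy $S\in\mathcal P$* learns *$\mathcal U\subseteq\mathcal R$ if, for every $f\in\mathcal U$, all values $S(f^n)$ are defined and they converge to a $\varphi$-program for $f$.*

**Definition 2 (Akama and Zeugmann [1])** *Let $\delta\in\mathbb N$. A strategy $S$ is* δ-consistent on $\alpha$ *if $S(\alpha)$ is defined and*
$$\varphi_{S(\alpha)}(x)=\alpha(x)\quad\text{whenever } x+\delta<|\alpha| .$$
*A class $\mathcal U\subseteq\mathcal R$ belongs to*

1. *$\mathcal{CONS}^\delta$ if it is learned by some $S\in\mathcal P$ that is δ-consistent on $f^n$ for all $f\in\mathcal U$ and $n\in\mathbb N$;*
2. *$\mathcal R\text{-}\mathcal{CONS}^\delta$ if such an $S$ can be chosen in $\mathcal R$;*
3. *$\mathcal T\text{-}\mathcal{CONS}^\delta$ if it is learned by some $S\in\mathcal R$ that is δ-consistent on every $\alpha\in\mathbb N^*$.*

Other numberings may be admitted as hypothesis spaces without changing these types, since they translate into $\varphi$. Each type is closed under subclasses and is contained in its counterpart with delay $\delta+1$. Moreover,
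$$\mathcal T\text{-}\mathcal{CONS}^\delta\subseteq\mathcal R\text{-}\mathcal{CONS}^\delta\subseteq\mathcal{CONS}^\delta. \tag{1}$$

## 3 Enumeration and Clocks

### 3.1 Identification by Enumeration

All our learners are instances of Gold's [7] method, which we use in the following form.

**Lemma 3** *Let $\psi\in\mathcal P^2$ have the strictly increasing translation $c$. Let "$i$ passes $\alpha$" be a decidable relation such that*

(a) *if $i$ passes $\alpha$, then $i$ passes every prefix of $\alpha$;*

(b) *every $\alpha\in\mathbb N^*$ is passed by some $i$.*

*Say that $i$ passes $f\in\mathfrak T$ if it passes every $f^n$. Then the recursive strategy*
$$S(\alpha)=c(\min\{i\mid i\text{ passes }\alpha\})$$
*converges on $f$ iff some $i$ passes $f$. In that case its limit is a program for $\psi_i$, for the least such $i$.*

*Proof.* By (a), the least index passing $f^n$ is nondecreasing in $n$. It is bounded by every index passing $f$. If it stabilizes, then its final value passes $f$, again by (a). Since $c$ is injective, it stabilizes iff $S$ converges on $f$. □

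### 3.2 Programs with a Clock

A *printer* consists of a finite sequence, its *initial list*, and a deterministic register machine program that may use two additional instructions:

- append the content of a register to the list;
- load into a register the value *clock*, the number of steps completed so far.

Each instruction takes one step. An ordinary machine can simulate a printer by counting the steps it simulates.

Enumerate all printers effectively, and let $L_i(t)$ be the list of printer $i$ after $t$ steps. The list stays fixed if the printer halts. Then $L_i(t)$ is computable from $i$ and $t$, and $L_i(t)\sqsubseteq L_i(t+1)$. Let $\psi_i(x)$ be the entry that appears at position $x$, if one ever does. This defines a numbering $\psi\in\mathcal P^2$.

**Definition 4** *Let $d\ge1$. Printer $i$ is* $d$-punctual *on a finite or infinite sequence $\alpha$ if, whenever $x+d<|\alpha|$, the list $L_i(\alpha(x+d))$ has the entry $\alpha(x)$ at position $x$. We set*
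$$\mathcal U_d=\{f\in\mathfrak T\mid\text{some printer is $d$-punctual on } f\}.$$

If printer $i$ is $d$-punctual on $f$, then $\psi_i=f$. Hence $\mathcal U_d\subseteq\mathcal R$.

Once $d$ is fixed, we write $\overline a$ for the block consisting of $d$ copies of the number $a$.

**Lemma 5** *Let $\alpha$ be a nonempty finite sequence, and let $b(\sigma,t)\in\mathbb N$ be computable and defined for all nonempty $\sigma$ and all $t$. Consider the printer with initial list $\alpha$ and the program*
$$\textbf{repeat forever:}\quad t:=\mathit{clock};\quad \text{append }\ \overline{t+b(\sigma,t)},$$
*where $\sigma$ is the list at the start of the round, a copy of which is kept in a register. This printer prints a function $f\in\mathcal U_d$ extending $\alpha$.*

*Proof.* Every round terminates, so $f$ is total. If $x<|\alpha|$, then $f(x)$ is on the list from the start. Otherwise $f(x)$ is appended in some round, and $f(x+d)$ in the next. That next round reads the clock when $f(x)$ is already on the list, and $f(x+d)$ is at least this reading. □

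## 4 Hierarchy Results

The theorem also concerns learners that never converge to a wrong program.

**Definition 6 (Blum and Blum [4], Minicozzi [10])** *Let $\mathcal M\subseteq\mathfrak T$. A strategy $S\in\mathcal R$ is* reliable on $\mathcal M$ *if $\varphi_j=f$ whenever $f\in\mathcal M$ and $(S(f^n))_{n\in\mathbb N}$ converges to $j$. The classes learned by such strategies form the type $\mathcal M\text{-}\mathcal{REL}$.*

The following is Theorem 14 of [1], with its first assertion in the stronger form of [1, Corollary 16].

**Theorem 7 (Akama and Zeugmann [1])** *For every $\delta\in\mathbb N$:*

1. $\mathcal T\text{-}\mathcal{CONS}^{\delta+1}\setminus\mathcal{CONS}^{\delta}\neq\emptyset$;
2. $\bigcup_{\mu\in\mathbb N}\mathcal T\text{-}\mathcal{CONS}^{\mu}\subset\mathfrak T\text{-}\mathcal{REL}$;
3. $\mathcal{NUM}\cap\wp(\mathcal R_{\{0,1\}})=\mathcal T\text{-}\mathcal{CONS}^{\delta}\cap\wp(\mathcal R_{\{0,1\}})=\mathfrak T\text{-}\mathcal{REL}\cap\wp(\mathcal R_{\{0,1\}})$;
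4. $\mathcal T\text{-}\mathcal{CONS}^{\delta}\cap\wp(\mathcal R_{\{0,1\}})\subset\mathcal R\text{-}\mathcal{REL}\cap\wp(\mathcal R_{\{0,1\}})$.

*Proof.* **Assertion (1).** Put $d=\delta+1$.

*Claim 1.* $\mathcal U_d\in\mathcal T\text{-}\mathcal{CONS}^{d}$.

Let $i$ pass $\alpha$ iff printer $i$ is $d$-punctual on $\alpha$. This relation is decidable and is inherited by prefixes, and any printer with initial list $\alpha$ passes $\alpha$. So Lemma 3 applies. Its strategy is $d$-consistent everywhere by Definition 4. It learns $\mathcal U_d$, because a printer passing $f$ prints $f$.

*Claim 2.* $\mathcal U_d\notin\mathcal{CONS}^{\delta}$.

Suppose that $S$ witnesses $\mathcal U_d\in\mathcal{CONS}^\delta$. By Lemma 5 with $b=0$, every nonempty finite sequence is a prefix of a member of $\mathcal U_d$. Hence $S$ is defined and δ-consistent on all these sequences.

Let $\sigma$ be nonempty and let $t\in\mathbb N$. Since $|\sigma|+\delta<|\sigma|+d$, the programs $S(\sigma\,\overline t)$ and $S(\sigma\,\overline{t+1})$ return $t$ and $t+1$, respectively, at the argument $|\sigma|$. So they cannot both equal $S(\sigma)$, and we can compute
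$$b(\sigma,t)=\min\{j\in\{0,1\}\mid S(\sigma\,\overline{t+j})\ne S(\sigma)\}.$$
With this $b$ and $\alpha=(0)$, Lemma 5 gives an $f\in\mathcal U_d$ on which $S$ changes its hypothesis in every round. This contradiction proves Claim 2 and Assertion (1).

**Assertion (2).** If $S$ is δ-consistent everywhere and converges on $f\in\mathfrak T$ to $j$, then $\varphi_j$ agrees with arbitrarily long prefixes of $f$. So $\varphi_j=f$, which gives the inclusion.

For strictness, let $\mathcal U=\bigcup_{d\ge1}\mathcal U_d$. By Claim 2, this class lies in no $\mathcal{CONS}^\mu$. Apply Lemma 3 to an effective list of all pairs $(i,d)$ with $d\geq1$, where $(i,d)$ names $\psi_i$ and passes $\alpha$ iff printer $i$ is $d$-punctual on $\alpha$. Conditions (a) and (b) hold as in Claim 1. A pair passing $f\in\mathfrak T$ names $f$, and every $f\in\mathcal U$ is passed by some pair. Thus the resulting strategy is reliable on $\mathfrak T$ and learns $\mathcal U$.

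**Assertion (3).** Let $\theta\in\mathcal R^2$. By interleaving, we may assume that $\theta$ also lists all functions that are eventually zero. Lemma 3, with $i$ passing $\alpha$ iff $\alpha\sqsubseteq\theta_i$, gives an everywhere 0-consistent learner for all the $\theta_i$. Together with Assertion (2), this shows
$$\mathcal{NUM}\subseteq\mathcal T\text{-}\mathcal{CONS}^\delta\subseteq\mathfrak T\text{-}\mathcal{REL}.$$

The converse for predicates is due to Grabowski [8], and it follows from a standard compactness argument. Let $S$ be reliable on $\mathfrak T$ and learn $\mathcal U\subseteq\mathcal R_{\{0,1\}}$. For each nonempty binary $\sigma$, consider the decidable tree
$$T_\sigma=\{\tau\in\{0,1\}^*\mid S(\sigma\rho)=S(\sigma)\text{ for all }\rho\sqsubseteq\tau\}.$$
To compute $\theta_\sigma(x)$, search for the least $s$ such that $\Phi_{S(\sigma)}(x)\le s$ or $T_\sigma$ has no member of length $s$. Return $\varphi_{S(\sigma)}(x)$ if the first condition holds, and $0$ otherwise.

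If $T_\sigma$ is finite, the search ends. If it is infinite, then by König's lemma $S$ converges to $S(\sigma)$ on some total function. Reliability then makes $\varphi_{S(\sigma)}$ total, so the search again ends, and $\theta_\sigma=\varphi_{S(\sigma)}$. Thus the $\theta_\sigma$ are total and uniformly recursive.

For $f\in\mathcal U$, choose a nonempty prefix $\sigma$ from which on $S$ is constant along $f$. Then $T_\sigma$ is infinite and $\theta_\sigma=f$. Hence $\mathcal U\in\mathcal{NUM}$.

**Assertion (4).** The inclusion follows from Assertion (2), since $\mathfrak T\text{-}\mathcal{REL}\subseteq\mathcal R\text{-}\mathcal{REL}$. By Assertion (3), it remains to find a class of predicates in $\mathcal R\text{-}\mathcal{REL}\setminus\mathcal{NUM}$. Ours is a variant of the classes of approximations studied by Blum and Blum [4] and by Stephan and Zeugmann [12].

To compute $h_i(x)$, search for the least $s$ such that $\Phi_x(x)\le s$ or $|L_i(s)|>x$. Return $1$ if $\Phi_x(x)\le s$ and $\varphi_x(x)=0$, and return $0$ otherwise. Two properties are immediate.

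(i) If the list of printer $i$ grows without bound, then $h_i$ is total.

(ii) If $\varphi_x(x)$ is defined and $|L_i(\Phi_x(x))|\le x$, then $h_i(x)$ is defined and differs from $\varphi_x(x)$.

Let $\mathcal B\subseteq\mathcal R_{\{0,1\}}$ consist of those $h_i$ that are total.

*Claim 3.* $\mathcal B\in\mathcal R\text{-}\mathcal{REL}$.

Let $i$ pass $\alpha$ unless $i<|\alpha|$ and, for some $x<|\alpha|$, the computation of $h_i(x)$ ends within $|\alpha|$ steps with a value other than $\alpha(x)$. Lemma 3 applies to the numbering $h$, and $i$ passes $f$ iff $f$ extends $h_i$. So it suffices to show that a recursive $f$ extending $h_i$ equals $h_i$.

If the list of printer $i$ never grew beyond some length $m$, then (ii), applied to a program $x\ge m$ for $f$, would show that $f$ does not extend $h_i$. Hence the list is unbounded, and $h_i=f$ by (i).

*Claim 4.* $\mathcal B\notin\mathcal{NUM}$.

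Let $\theta\in\mathcal R^2$ have the strictly increasing translation $c$. Take a printer $i$ with empty initial list which, in round $n=0,1,\dots$, computes $\Phi_{c(n)}(c(n))$, waits until the clock exceeds this number, and appends one entry. All rounds terminate, so $h_i\in\mathcal B$ by (i). At time $\Phi_{c(n)}(c(n))$ the list has at most $n\le c(n)$ entries. By (ii), $h_i(c(n))\ne\theta_n(c(n))$ for every $n$. Thus $\theta$ omits $h_i$, and the theorem is proved. □

By the inclusions (1), the class $\mathcal U_{\delta+1}$ belongs to all three types with delay $\delta+1$ and to none with delay $\delta$. This gives Theorem 14(1) and Corollary 15 of [1] in their original form.

**Corollary 8** *For every $\delta\in\mathbb N$ and every $LT\in\{\mathcal T\text{-}\mathcal{CONS},\ \mathcal R\text{-}\mathcal{CONS},\ \mathcal{CONS}\}$, we have $LT^\delta\subset LT^{\delta+1}$.*

## 5 Coherence and Consistency

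The coherent types $\mathcal{COH}^\delta$, $\mathcal R\text{-}\mathcal{COH}^\delta$ and $\mathcal T\text{-}\mathcal{COH}^\delta$ arise from Definition 2 by demanding $\varphi_{S(\alpha)}(x)=\alpha(x)$ only when $x+\delta=|\alpha|-1$. Akama and Zeugmann [1, Theorem 22] showed by a short patching argument that they coincide with the consistent types. The coherent hierarchies can also be read off our proof directly.

**Corollary 9** *For every $\delta\in\mathbb N$, we have $\mathcal U_{\delta+1}\in\mathcal T\text{-}\mathcal{CONS}^{\delta+1}\setminus\mathcal{COH}^\delta$. In particular, all three coherent hierarchies are strict.*

*Proof.* Claim 2 uses the correctness of $S(\sigma\,\overline a)$ only at $x=|\sigma|$, and this argument satisfies $x+\delta=|\sigma\,\overline a|-1$. □

## 6 Conclusions and Future Work

Apart from basic facts about Gödel numberings, our proof uses only König's lemma for binary trees. The table shows what has been replaced.

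| Statement | Ingredients in [1] | Ingredients here |
|---|---|---|
| $\mathcal T\text{-}\mathcal{CONS}$ hierarchy | Recursion theorem; case analysis of a function defined from its own complexity | A loop that reads the clock |
| The other two hierarchies | Operator characterization; union theorem; a second class | The same class and argument |
| Assertion (2) | Union theorem of [10] | Enumeration of pairs |
| Assertion (3) | Operator characterization; monotone operators; theorems of [3] and [8] | Enumeration; one binary tree |
| Assertion (4) | Two theorems of [12] | A race between $\varphi_x(x)$ and a printer |

Note that punctuality is only a sufficient condition for delayed consistency, and that its test reads the $d$ latest values. It cannot be replaced by an exact test. Indeed, let $\delta\ge1$, and suppose that a numbering $\eta$ contains $\mathcal U_\delta$ and allows one to decide, given $i$ and $\alpha$, whether $\eta_i(x)=\alpha(x)$ for all $x$ with $x+\delta<|\alpha|$. Applied to $\alpha$ followed by δ zeros, this test decides $\alpha\sqsubseteq\eta_i$. Every finite sequence has an extension in $\mathcal U_\delta$, so Lemma 3 gives $\mathcal U_\delta\in\mathcal T\text{-}\mathcal{CONS}^0$, contrary to Claim 2. Consequently, the necessity parts of the characterizations by numberings in [1, Theorems 10–12] do not hold as stated for $\delta\ge1$. The hierarchy proof in [1] does not depend on them.

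We leave open whether printers also shorten the separations for the dynamically computed delays of Case and Kötzing [6].
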